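# Chain Rule Meets Second Law: Multilevel Metropolis Training as a Heat Engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel entropic training draws the weights of a neural net from a multi-scale Gibbs distribution with one temperature per layer. Asadi and Abbe proved risk bounds for this distribution and proposed a multilevel Metropolis algorithm to simulate it. We ask whether the algorithm itself generalizes, and show that it need not. For any two distinct temperatures, however high and however close, and any length of the inner loop, there is a net with one hidden neuron on which the algorithm memorizes random labels using arbitrarily small Gaussian steps. Its target has generalization error $O(1/n)$. On a similar net the algorithm maximizes the risk. The cause is that two layers at different temperatures form a heat engine. We then prove a second law for Metropolis steps at several temperatures, which yields a generalization bound at any depth without a mixing assumption. Finally, for temperatures at most $n^{-1/2}$, we determine the worst-case generalization error of the algorithm up to absolute constants, as a function of the sample size, both temperatures and both running times.

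## 1 Introduction

We study the generalization error of the multilevel Metropolis algorithm of Asadi and Abbe [1]. Their chaining argument leads to an entropic regularizer whose minimizer, the *twisted distribution*, keeps the first layer of a net hotter than the second. The excess risk bounds of [1] concern this distribution. The algorithm approximates it with two nested Metropolis chains, and in practice neither chain is known to mix.

With a single temperature, a failure to mix is fairly harmless. Harel et al. [2] showed that a chain which starts from the prior and preserves the Gibbs distribution at inverse temperature $\beta$ has generalization error $O(\sqrt{\beta/n})$ at every time. One would expect a chain that uses two temperatures to be at least as safe as a chain that uses only the colder one. Is it?

The answer is no. Heat flows from the hot layer to the cold one, part of it can be converted into work, and the work can be spent on storing the training set. We make this precise in three steps.

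- In Section 3 we show that no function of the temperatures and the sample size gives a nontrivial guarantee at all times. The example is a two-layer net with flat priors and Gaussian proposals. It also covers two-temperature Langevin dynamics.
- In Section 4 we bound the free energy that one Metropolis step can create by the square of the relative temperature gap. For Metropolis chains, this extends the bound of [2] to layers at different temperatures.
- In Section 5 we find the exact order of the worst-case generalization error. This reveals a second engine: averaging the acceptance ratio over the inner loop also creates free energy. In the worst case, a longer inner loop makes the algorithm overfit in fewer iterations.

**Further related literature.** The twisted distribution is studied further in [3, 4]. It appears in physics as the steady state of systems coupled to several baths on separated time scales [5]. For a fixed potential satisfying regularity conditions, convergence to it as the separation grows is proved in [6]. Layerwise temperatures were tested in training in [7]. That a Monte Carlo acceptance ratio can make a Metropolis chain transient is known from [8]. These works do not bound the generalization error of the sampler.

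Time-uniform bounds based on the second law, as in [2, 9], need a stationary distribution with a controlled density. Bounds for noisy gradient methods such as [10, 11] need gradient bounds and do not improve as the temperatures of the layers approach each other. Inequalities between learned information and entropy production are given in [12].

Our constructions borrow known mechanisms. Directed motion between two baths is the ratchet effect [13], and Fogedby and Imparato [14] found a current cubic in the coupling in a discrete two-temperature model. The tape in Section 5 is modeled on driven copolymerization [15, 16]. Overfitting by collecting the signs of empirical correlations is standard in adaptive data analysis [17].

**Notation.** Logarithms are natural. The training set $S$ consists of $n$ independent examples with law $\mu$, and the loss $\ell(w,z)$ takes values in $[0,1]$. We write $L_\mu$ and $L_S$ for the population and empirical risks, and $\mathrm{gen}(w)=L_\mu(w)-L_S(w)$. Relative entropy is $D(\cdot\|\cdot)$, and all spaces are standard Borel. We use the bound of Xu and Raginsky [18], valid for the output $W$ of any algorithm:
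$$|\mathbb E\,\mathrm{gen}(W)|\le\sqrt{I(S;W)/(2n)}.\tag{1}$$

## 2 Preliminary: The twisted distribution and its sampler

Let $w=(u,v)$ denote the two layers, with prior $Q=Q_1\otimes Q_2$. The proposals $q_1,q_2$ do not depend on the data. They are *symmetric*, meaning that each $Q_k(dx)q_k(x,dy)$ is a symmetric measure. This covers flat priors with random walk proposals, the choice made in the experiment of [1].

For a temperature vector $(a_1,a_2)$ with $a_1\ge0$ and $a_2>0$, put
$$\beta_1=\frac1{a_1+a_2},\qquad \beta_2=\frac1{a_2},\qquad m=\frac{\beta_1}{\beta_2}.$$
The twisted distribution $P^\star$ minimizes $\mathbb E_PL_S+a_1D(P_U\|Q_1)+a_2D(P\|Q)$. By [1, Section 7],
$$\frac{dP^\star}{dQ}(u,v)=\frac{e^{-\beta_2L_S(u,v)}Z_S(u)^{m-1}}{\int Z_S^m\,dQ_1},\qquad Z_S(u)=\int e^{-\beta_2L_S(u,v)}Q_2(dv).$$
Replacing one example changes $\beta_2L_S$ and $\log Z_S$ by at most $\beta_2/n$. It therefore changes the log-density, and hence $P^\star$ in total variation, by at most $2\beta_2/n$. Exchanging a training example with a test example gives
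$$|\mathbb E\,\mathrm{gen}(W)|\le\frac2{a_2n}\qquad\text{for }W\sim P^\star.\tag{2}$$

**Multilevel Metropolis** ([1, Algorithm 2]). One iteration from $(u,v)$ has two parts.

1. *Inner level.* With $u$ fixed, make $T'$ Metropolis steps on $v$ with proposal $q_2$ at inverse temperature $\beta_2$. Call the resulting states $v^{(1)},\dots,v^{(T')}$, and set $v\leftarrow v^{(T')}$.
2. *Outer level.* Draw $\hat u\sim q_1(u,\cdot)$ and set $u\leftarrow\hat u$ with probability $\min\{1,A^m\}$, where
$$A=\frac1{T'}\sum_{i=1}^{T'}\exp\left(-\beta_2\left[L_S(\hat u,v^{(i)})-L_S(u,v^{(i)})\right]\right).$$

We start from $W_0\sim Q$ and write $W_T$ for the state after $T$ iterations. (In [1] the state is recorded between the two parts. Our proofs apply to that convention as well.) When $T'=1$, the outer level is an ordinary Metropolis step at inverse temperature $\beta_1$.

## 3 Memorization at any two temperatures

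Consider the net
$$h_w(x)=v\,\phi(\langle u,x\rangle),\qquad u\in\mathbb R^N,\quad v\in[1-\alpha,1].$$
The activation $\phi:\mathbb R\to[-1,1]$ is smooth, periodic and 1-Lipschitz, with $\phi(0)=0$. Labels are $y=\pm1$, and the loss is $|h_w(x)-y|/2$. Inputs will be coordinate vectors of a common length, so $u$ can be read on a torus.

The priors are uniform. The proposals are Gaussian random walks with standard deviation $\sigma$ for each coordinate of $u$ and $\kappa\sigma$ for $v$. A proposal outside $[1-\alpha,1]$ is rejected.

**Theorem 1.** *Fix any $a_1,a_2,\kappa>0$, integers $T',n\ge1$ and $\epsilon\in(0,1)$. For each statement below there are a net of this form and a distribution $\mu$ for which it holds for all sufficiently small $\sigma$.*

*(a) The labels are pure noise, so that $L_\mu\equiv1/2$, and*
$$\lim_{T\to\infty}\mathbb E\,L_S(W_T)\le\epsilon.$$
*The twisted distribution has expected empirical risk at least $\frac12-\frac2{a_2n}$.*

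*(b) The labels are noiseless, and*
$$\lim_{T\to\infty}\mathbb E\,L_\mu(W_T)\ge1-\epsilon.$$
*The twisted distribution has risk at most $\epsilon+(a_1+a_2)\log(\pi/\sqrt\epsilon)$.*

In (a) the temperatures may be so high that the target is almost the prior. In (b) they may be so low that the target is almost optimal.

*Proof outline.* The activation is a slow sine wave with a small, fast, asymmetric ripple. As $\sigma\to0$ the algorithm becomes a diffusion. The fluctuations of $v$ modulate the height of the ripple. When $\beta_1\ne\beta_2$, this pushes each coordinate of $u$ in a direction set by the corresponding label.

The push is weak, but it does not diminish when the slow wave is stretched, whereas the effect of diffusion does. For a long enough wave every coordinate is driven to a crest or a trough. Reversing the ripple reverses the motion. The full argument is in Appendix A.

**Remark 1.** The proof applies to every stationary law of the limiting diffusion. Replacing Metropolis steps by exact Langevin dynamics therefore does not help, at any finite separation of time scales. There is no conflict with [6], where the problem is fixed before the separation grows. Our example is chosen after $T'$ and $\kappa$.

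## 4 A second law for several temperatures

For fixed $S$, define the free energy
$$\Phi_\beta(P)=D(P\|Q)+\beta\,\mathbb E_PL_S.$$
A Metropolis step at inverse temperature $\beta$ cannot increase it, which is the fact behind [2]. A hotter step can, by a limited amount.

**Lemma 1.** *Let $P'$ be obtained from $P$ by one Metropolis step with a symmetric proposal at inverse temperature $b\in(0,\beta]$. Then*
$$\Phi_\beta(P')\le\Phi_\beta(P)+\frac12\left(\frac\beta b-1\right)^2.$$

The bound involves neither the dimension nor the step size, and it depends on the temperatures only through their ratio.

*Proof outline.* Condition on the unordered pair formed by the current point and the proposal. The chain rule of relative entropy reduces the claim to a system with two states. If the step absorbs heat $x>0$, in units of its own temperature, it dissipates at least $x^2/2$. The net gain is at most $(\beta/b-1)x-x^2/2$. The details are in Appendix B.

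Summing over the steps, and using $I(S;W)\le\mathbb E\,D(P_{W|S}\|Q)$ and $\Phi_\beta(Q)\le\beta$, gives the following.

**Theorem 2.** *Start a net of any depth from a product prior. Apply a fixed sequence of Metropolis steps with symmetric proposals, of which the $i$-th updates one layer at inverse temperature $b_i\in(0,\beta]$. The output satisfies*
$$I(S;W)\le\beta+\frac12\sum_i\left(\frac\beta{b_i}-1\right)^2.$$

Steps at the coldest temperature cost nothing. For the multilevel Metropolis algorithm with $T'=1$, each iteration adds at most $\frac12(a_1/a_2)^2$ nats to the bound.

## 5 The worst-case generalization error

Let $\mathsf G=\mathsf G(n,T,T',a_1,a_2)$ be the supremum of $\mathbb E\,\mathrm{gen}(W_T)$ over all two-level hypothesis sets, priors, symmetric proposals, losses and data distributions. Define
$$J=\begin{cases}\min\left\{T,\ \dfrac1{a_2}+\dfrac{a_1^2}{a_2^2}\,T\right\},&T'=1,\\[3mm] T\,\min\left\{T',\ \dfrac1{a_2}\right\},&T'\ge2.\end{cases}$$
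The temperatures prescribed in [1] are proportional to $n^{-1/2}$. At and below this scale we have matching bounds.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n,T,T'\ge1$ and all temperature vectors with $a_1+a_2\le n^{-1/2}$,*
$$c\min\left\{1,\sqrt{J/n}\right\}\le\mathsf G\le\min\left\{1,\sqrt{3J/(2n)}\right\}.$$
*The lower bound is achieved by finite hypothesis sets with uniform priors.*

*Proof outline.* The upper bound combines Lemma 1 with the fact that an accept/reject decision carries at most one bit.

For the lower bound, one layer holds a tape and a moving head. The head writes about $\min\{J,n\}$ bits that are correlated with the data. Pushing it forward takes free energy, which has three sources:

1. The initial loss supplies about $1/a_2$ nats in total.
2. The temperature gap supplies about $\min\{1,a_1^2/a_2^2\}$ nats per iteration.
3. When $T'\ge2$, an outer move can be accepted on the evidence of earlier inner samples although it raises the loss of the current one. This replenishes the first source every few iterations.

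Appendices B and C contain the proofs.

**Example 1.** Let $a_2=1/(2\sqrt n)$ and $a_1\le a_2$. By (2), the target has generalization error $O(n^{-1/2})$. If $T'=1$ and $a_1=0$, the algorithm has error $O(n^{-1/4})$ at all times. If $T'=1$ and $a_1>0$, the worst-case error becomes constant after $\Theta(na_2^2/a_1^2)$ iterations. If $T'\ge2$, it becomes constant after $\Theta(n/\min\{T',\sqrt n\})$ iterations, whatever $a_1$ is.

**Remark 2.** In the construction that uses the temperature gap, the second layer is a single bit, and each inner step draws it exactly from its conditional Gibbs distribution. Perfect mixing of the inner chain therefore does not remove the term $(a_1/a_2)^2T$.

We do not know the order of $\mathsf G$ at temperatures much higher than $n^{-1/2}$, or whether Theorem 1 holds for two-layer nets with the ReLU activation.

## References

[1] A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural nets. arXiv:1906.11148.

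[2] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

[3] A. R. Asadi and E. Abbe. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614.

[4] A. R. Asadi. Hierarchical maximum entropy via the renormalization group. arXiv:2509.01424.

[5] P. Contucci, J. Kurchan and E. Mingione. Equilibrium and dynamics of a multi-bath Sherrington–Kirkpatrick model. arXiv:1903.01892.

[6] D. Alberici, N. Macris and E. Mingione. On the convergence to the non-equilibrium steady state of a Langevin dynamics with widely separated time scales and different temperatures. Annales Henri Poincaré, 2024.

[7] B. Leimkuhler, C. Matthews and T. Vlaar. Partitioned integrators for thermodynamic parameterization of neural networks. arXiv:1908.11843.

[8] F. J. Medina-Aguayo, A. Lee and G. O. Roberts. Stability of noisy Metropolis–Hastings. arXiv:1503.07066.

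[9] A. Maurer, E. Mirzaei and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028.

[10] W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT, 2018.

[11] A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[12] S. Goldt and U. Seifert. Stochastic thermodynamics of learning. Physical Review Letters, 2017.

[13] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Physics Reports, 2002.

[14] H. C. Fogedby and A. Imparato. A minimal model of an autonomous thermal motor. arXiv:1707.01070.

[15] C. H. Bennett. Dissipation-error tradeoff in proofreading. BioSystems, 1979.

[16] D. Andrieux and P. Gaspard. Nonequilibrium generation of information in copolymerization processes. PNAS, 2008.

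[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[18] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[19] S. B. Gelfand and S. K. Mitter. Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. Journal of Optimization Theory and Applications, 1991.

[20] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[21] G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

[22] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

## A Proof of Theorem 1

Let $\psi(t)=\sin t+\sin2t$ and
$$\phi(t)=(1-2\rho)\sin(t/K)\pm\rho\cos(t/K)\,\psi(t),\tag{3}$$
with the upper sign for (a) and the lower sign for (b). We will choose $\alpha\le\epsilon/4$, then $\rho\le\epsilon/8$, then an integer $K\ge2$, and finally $\sigma$. Note that $|\phi|\le1$ and $|\phi'|\le1/K+3\rho\le1$.

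Put $R=\kappa\sqrt{T'}/\alpha$. For (a), let $N=\lceil2n^2/\epsilon\rceil$, let the input be $R$ times a uniformly chosen coordinate vector, and let the label be an independent uniform sign. For (b), let $N=1$, with input $R$ and label $1$. There are finitely many training sets, so we may fix one while choosing the parameters.

Use the coordinates $t=Ru\in(\mathbb R/2\pi K\mathbb Z)^N$ and $r=(1-v)/\alpha\in[0,1]$. Their step sizes are $\tau=R\sigma$ and $\tau/\sqrt{T'}$. If $2ns_j$ is the sum of the labels seen at the $j$-th input, then
$$L_S=\frac12-v\sum_js_j\phi(t_j),\qquad\sum_j|s_j|\le\frac12.$$
For a potential $V(t,r)$, define
$$\mathcal L_V=\Delta_t-\beta_1\nabla_tV\cdot\nabla_t+\partial_r^2-\beta_2\,\partial_rV\,\partial_r.$$
A function is *Neumann* if its $r$-derivative vanishes at $r=0$ and $r=1$. A probability measure $\nu$ is *stationary* if $\int\mathcal L_{L_S}f\,d\nu=0$ for every Neumann $f\in C^3$.

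### A.1 Small steps

The diffusion limit of a Metropolis chain is classical [19]. We check that the averaged ratio and the boundary do not affect it.

**Lemma 2.** *Given $S$, the law of $W_T$ converges to a limit $\nu_\tau$. Every weak limit point of $\nu_\tau$ as $\tau\to0$ is stationary.*

*Proof.* The state space is compact, and the proposal densities and acceptance probabilities are bounded below on it. Doeblin's condition gives convergence to a unique invariant law $\nu_\tau$. Run one iteration from $\nu_\tau$. The constants below do not depend on $\tau$.

We first show that proposals rarely leave $[0,1]$. Let $o_i\ge0$ be the distance from the $i$-th inner proposal to $[0,1]$, and let $\omega=(r-\frac12)^2$. A proposal increases $\omega$ by $\tau^2/T'$ on average. A proposal outside the interval would increase it by at least $o_i$, and is rejected. Rejections inside the interval alter the mean increment by $O(\tau^2)$.

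The mean increment of $\omega$ over the iteration is zero, so $\sum_i\mathbb Eo_i=O(\tau^2)$. Hence $\mathbb P(o_i>\tau^{3/2})=O(\tau^{1/2})$. The proposal density is $O(1/\tau)$, so also $\mathbb P(0<o_i\le\tau^{3/2})=O(\tau^{1/2})$.

Now fix a Neumann $f\in C^3$. Write the outer proposal as $t+\tau\xi$, and let $\Xi$ be the sum of the norms of the standard Gaussians used in the iteration. Each loss difference in $A$ equals $\tau\xi\cdot\nabla_tL_S+O(\tau^2\Xi^2)$, with the gradient taken at the current point. The acceptance probability is therefore
$$1-\beta_1\tau(\xi\cdot\nabla_tL_S)_++O(\tau^2\Xi^2).$$
Since $\mathbb E[\xi(\xi\cdot a)_+]=a/2$, the outer step changes $f$ on average by
$$\frac{\tau^2}2\left(\Delta_tf-\beta_1\nabla_tL_S\cdot\nabla_tf\right)+O(\tau^3).$$

Extend $f$ beyond $[0,1]$ with bounded derivatives. The same expansion then applies to each inner step, with $\beta_2$ and variance $\tau^2/T'$, apart from proposals that leave the interval. For these the Neumann condition makes the omitted increment $O(\tau^2\Xi^2)$. They contribute $o(\tau^2)$ by the Cauchy–Schwarz inequality.

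All points visited are within $O(\tau\Xi)$ of the starting point. Summing over the iteration gives $0=\frac{\tau^2}2\int\mathcal L_{L_S}f\,d\nu_\tau+o(\tau^2)$. ∎

### A.2 The velocity of the ratchet

For $g\in\mathbb R^N$ and $b\in\mathbb R$, consider on $(\mathbb R/2\pi\mathbb Z)^N\times[0,1]$ the potential
$$V_{g,b}(t,r)=v\Big(b+\sum_jg_j\psi(t_j)\Big).$$
For each $j$ there are a unique constant $c_j$ and a unique Neumann function $\chi_j$ of integral zero such that
$$\mathcal L_{V_{g,b}}\chi_j-\beta_1g_jv\psi'(t_j)=c_j.\tag{4}$$

Indeed, by Schauder theory the Neumann operator is Fredholm of index zero from $C^{3,1/2}$ to $C^{1,1/2}$. By the strong maximum principle and Hopf's lemma, its kernel consists of the constants and its range contains no nonzero constant [20, Chapters 3 and 6]. So $(\chi,c)\mapsto\mathcal L_{V_{g,b}}\chi-c$ is an isomorphism on pairs with $\int\chi=0$. It is affine in $(g,b)$, and hence $(\chi_j,c_j)$ is analytic in $(g,b)$. Both vanish when $g_j=0$.

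The constant $c_j$ is the mean velocity of $t_j$.

**Lemma 3.** *For all sufficiently small $\alpha$ there is $\rho_0>0$ such that*
$$c_j=-\Lambda_j(g,b)\,g_j^3\qquad\text{for }|g|_\infty\le\rho_0,\ |b|\le1,$$
*where $\Lambda_j$ is continuous and strictly positive.*

*Proof.* Put $\mathcal D=-\alpha\partial_r$ and $\delta=\beta_2-\beta_1>0$. Write
$$\mathcal L_{V_{g,b}}=\partial_{t_j}^2+\mathcal A+g_j\mathcal B,\qquad\mathcal B=-\beta_1v\psi'(t_j)\partial_{t_j}-\beta_2\psi(t_j)\mathcal D,$$
where $\mathcal A$ involves neither $t_j$ nor $g_j$. Let $\langle\cdot\rangle$ denote the mean under the invariant law of $\partial_{t_j}^2+\mathcal A$, under which $t_j$ is uniform and independent of the other variables.

Expand $\chi_j$ and $c_j$ in powers of $g_j$. Equation (4) becomes
$$(\partial_{t_j}^2+\mathcal A)\chi^{(p)}+\mathcal B\chi^{(p-1)}=c^{(p)},\qquad p\ge1,$$
where $\mathcal B\chi^{(0)}$ stands for $-\beta_1v\psi'(t_j)$. In particular $c^{(p)}=\langle\mathcal B\chi^{(p-1)}\rangle$.

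Let $e_l=e^{\mathrm ilt_j}$ and $\psi=\sum_l\psi_le_l$. For $l\ne0$ define $H_l=l^2(l^2-\mathcal A)^{-1}$, with Neumann conditions, and $v_l=H_lv$. For $f$ independent of $t_j$,
$$\mathcal B(fe_l)=\sum_k\psi_k(\beta_1kl\,vf-\beta_2\mathcal Df)e_{k+l}.$$
We obtain $c^{(1)}=0$ and $\chi^{(1)}=-\mathrm i\beta_1\sum_ll^{-1}\psi_lv_le_l$. Therefore
$$\mathcal B\chi^{(1)}=-\mathrm i\beta_1\sum_{k,l}\psi_k\psi_lF_{kl}e_{k+l},\qquad F_{kl}=\beta_1k\,vv_l-\frac{\beta_2}l\mathcal Dv_l.$$
Since $F_{-k,-l}=-F_{kl}$, the terms with $k+l=0$ cancel. Thus $c^{(2)}=0$, whatever the other coordinates of $g$ are, and $c_j/g_j^3$ is analytic. Solving for $\chi^{(2)}$ and applying $\mathcal B$ once more gives
$$c^{(3)}=\mathrm i\beta_1\sum_{q+k+l=0}\psi_q\psi_k\psi_l\left\langle(\beta_1v+\beta_2q^{-2}\mathcal D)H_qF_{kl}\right\rangle.\tag{5}$$

By compactness, it suffices to show that $c^{(3)}<0$ when $g=0$ and $|b|\le1$. In that case all functions in (5) depend on $r$ only. On such functions $\mathcal A=\partial_r^2+\alpha\beta_2b\,\partial_r$, which is self-adjoint for $\langle\cdot\rangle$. Integration by parts gives
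$$\langle\mathcal DH_qF\rangle=-\langle v\,\mathcal AH_qF\rangle=q^2\langle(v-v_q)F\rangle.\tag{6}$$
Hence the mean in (5) equals $\langle(\beta_2v-\delta v_q)F_{kl}\rangle$.

Write $v=\bar v+\alpha\zeta$, where $\bar v=\langle v\rangle$ and $\zeta=\langle r\rangle-r$. Then $v_l=\bar v+\alpha\zeta_l$, where $\zeta_l=H_l\zeta$ has mean zero, and $\mathcal Dv_l=O(\alpha^2)$. Using (6) with $F=v$, we find, uniformly in $|b|\le1$,
$$\langle(\beta_2v-\delta v_q)F_{kl}\rangle=\beta_1^2k\bar v^3+\alpha^2\beta_1\bar v\,\Pi_{qkl}+O(\alpha^3),$$
where
$$\Pi_{qkl}=\beta_1k\langle\zeta\zeta_l\rangle-\beta_2l\langle\zeta(\zeta-\zeta_l)\rangle+k\langle(\beta_2\zeta-\delta\zeta_q)(\zeta+\zeta_l)\rangle.$$

The triples in (5) are the three orderings of $(1,1,-2)$, for which $\mathrm i\psi_q\psi_k\psi_l=1/8$, and their negatives, which contribute equally. The terms $\beta_1^2k\bar v^3$ sum to zero. Also,
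$$\begin{aligned}
\Pi_{1,1,-2}&=3\beta_2\langle\zeta^2\rangle-\delta\langle\zeta\zeta_1+\zeta\zeta_2+\zeta_1\zeta_2\rangle,\\
\Pi_{1,-2,1}&=-3\beta_2\langle\zeta^2\rangle-(2\beta_1+\beta_2)\langle\zeta\zeta_1\rangle+2\delta\langle\zeta\zeta_1+\zeta_1^2\rangle,\\
\Pi_{-2,1,1}&=(\beta_1+2\beta_2)\langle\zeta\zeta_1\rangle-\delta\langle\zeta\zeta_2+\zeta_1\zeta_2\rangle.
\end{aligned}$$
Adding these,
$$c^{(3)}=-\tfrac12\alpha^2\beta_1^2\,\delta\,\bar v\,\langle(\zeta+\zeta_1)(\zeta_2-\zeta_1)\rangle+O(\alpha^3).$$

On an eigenfunction of $-\mathcal A$ with eigenvalue $\lambda>0$, the operator $(I+H_1)(H_2-H_1)$ acts as multiplication by
$$\left(1+\frac1{1+\lambda}\right)\frac{3\lambda}{(1+\lambda)(4+\lambda)}>0.$$
As $\zeta$ is nonzero and centered, $\langle(\zeta+\zeta_1)(\zeta_2-\zeta_1)\rangle>0$. This quantity is a continuous function of $\alpha\beta_2b$, so it stays bounded away from zero as $\alpha\to0$. Thus $c^{(3)}<0$ for small $\alpha$. ∎

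Fix such an $\alpha$. Since $\chi_j=0$ at $g=0$, we can then fix $\rho\le\rho_0$ so small that, for $|g|_\infty\le\rho$ and $|b|\le1$,
$$D_j:=1+2\partial_{t_j}\chi_j-\beta_1\chi_j\,\partial_{t_j}V_{g,b}\in[\tfrac12,2].$$

### A.3 Stretching the slow wave

Let $\theta=t/K$. Let $\varsigma_j=\pm\operatorname{sign}(s_j)$, with the sign chosen in (3).

**Lemma 4.** *Let $s_j\ne0$. Under any sequence of stationary measures $\nu_K$ with $K\to\infty$, we have $\sin\theta_j\to\varsigma_j$ in probability.*

*Proof.* We use a perturbed test function, as in periodic homogenization [21]. We have $L_S=\frac12+V$ with $V=V_{g(\theta),b(\theta)}$, where
$$g_j(\theta)=\mp\rho s_j\cos\theta_j,\qquad b(\theta)=-(1-2\rho)\sum_is_i\sin\theta_i.$$
For a smooth $2\pi$-periodic $F$, define the Neumann function
$$f=F(\theta_j)+K^{-1}F'(\theta_j)\,\chi_j\big(t,r;g(\theta),b(\theta)\big).$$
Treating $t$ and $\theta$ as separate variables,
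$$\mathcal L_{L_S}=\mathcal L_{V_{g,b}}+\frac{2\nabla_t\cdot\nabla_\theta-\beta_1\nabla_tV\cdot\nabla_\theta-\beta_1\nabla_\theta V\cdot\nabla_t}K+\frac{\Delta_\theta-\beta_1\nabla_\theta V\cdot\nabla_\theta}{K^2}.$$
By (4),
$$K^2\mathcal L_{L_S}f=Kc_jF'+D_jF''+E_jF'+O_F(1/K),\tag{7}$$
where $|E_j|\le C$ for a constant independent of $F$ and $K$. The left side integrates to zero under $\nu_K$. By Lemma 3,
$$c_j=\Lambda_j\rho^3|s_j|^3\varsigma_j\cos^3\theta_j.$$

Taking $F=\varsigma_j\sin\theta$ in (7) gives $\int\cos^4\theta_j\,d\nu_K=O(1/K)$. Every limit law of $\theta_j$ is therefore supported on $\{\pm\pi/2\}$. Let $p$ be its mass at the point $\theta_-$ where $\sin\theta_-=-\varsigma_j$.

For $\eta\in(0,1)$, take $F=(\eta^2+1+\varsigma_j\sin\theta)^{1/2}$. Then
$$c_jF'\ge0,\qquad|F'|\le1,\qquad F''=\frac{2\eta^2+\eta^4-F^4}{4F^3}\ge-1,\qquad F''(\theta_-)=\frac1{2\eta}.$$
Now (7) yields $\frac12\int(F'')_+\,d\nu_K\le2+C+O_F(1/K)$. In the limit, $p/(4\eta)\le2+C$. Since $\eta$ is arbitrary, $p=0$. ∎

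*Proof of Theorem 1.* In (a), the $n$ inputs are distinct with probability at least $1-\epsilon/4$, and then $\sum_j|s_j|=1/2$. By Lemma 4, uniformly over stationary measures,
$$\limsup_{K\to\infty}\int L_S\,d\nu_K\le\tfrac12-\tfrac12(1-\alpha)(1-2\rho)\le\epsilon/4.$$
Fix $K$ so that the integral is at most $\epsilon/2$ for every stationary measure. By Lemma 2, $\int L_S\,d\nu_\tau\le3\epsilon/4$ for all small $\tau$. Averaging over $S$ proves the first claim, and (2) gives the second.

In (b), $L_S=L_\mu$ and $s_1=1/2$. Lemma 4 gives $\sin\theta_1\to-1$, and the same argument shows that the limiting risk is at least $1-\epsilon$.

On the set $|\theta_1-\pi/2|\le\sqrt\epsilon$ we have $\phi\ge1-\epsilon$ and hence $L_\mu\le\epsilon$. This set has prior mass $\sqrt\epsilon/\pi$. Inserting the prior conditioned on it into the objective minimized by $P^\star$ gives the stated bound on the risk of $P^\star$. ∎

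## B Proofs of the upper bounds

*Proof of Lemma 1.* Assume $D(P\|Q)<\infty$. Let $q$ be the proposal, viewed as a kernel on the whole weight vector, and let $(W,\hat W)\sim P\otimes q$. The step swaps the two coordinates with the acceptance probability and then discards the second. Discarding cannot increase relative entropy, so it suffices to study the swap.

The measure $Q\otimes q$ is invariant under swapping, and the unordered pair $\{W,\hat W\}$ does not change. By the chain rule we may condition on this pair. Pairs of equal loss are always swapped and contribute no change.

Consider a pair whose losses differ by $\Delta>0$, and let $p$ be the conditional probability that $W$ is the point of higher loss. Up to a term that does not change, the pair contributes $\beta\Delta p-h(p)$, where $h$ is the binary entropy. With $s=e^{-b\Delta}$, the swap replaces $p$ by $p'=(1-p)s$. The contribution changes by
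$$(\beta-b)\Delta(p'-p)-\Sigma,\qquad\Sigma=d\Big(p\,\Big\|\,\frac s{1+s}\Big)-d\Big(p'\,\Big\|\,\frac s{1+s}\Big),$$
where $d$ is the binary relative entropy.

The swap is reversible for the law that gives mass $s/(1+s)$ to the higher point. Apply the chain rule to the states before and after the swap, in both orders. This gives
$$\Sigma=(1-p')\,d(r\|s)\ge0,\qquad r=\frac p{1-p'}.$$
If $p'\le p$, the change is at most zero. Otherwise
$$s-r=\frac{(p'-p)(1-s)}{1-p'}>0,\qquad d(r\|s)=\int_r^s\frac{y-r}{y(1-y)}\,dy\ge\frac{(s-r)^2}{2s(1-r)}.$$
We have $(1-p')(1-r)=(1-p)(1-s)\le1-s$, and $e^y-1\ge y^2$ for $y\ge0$. Hence
$$\Sigma\ge\tfrac12(p'-p)^2(e^{b\Delta}-1)\ge\tfrac12x^2,\qquad x=b\Delta(p'-p).$$
The change is thus at most $(\beta/b-1)x-x^2/2\le\frac12(\beta/b-1)^2$. ∎

*Proof of the upper bound in Theorem 3.* Any step that accepts or rejects a symmetric proposal increases $D(\cdot\|Q)$ by at most $\log2$, whatever rule it uses. Indeed, the joint law of the current point, the proposal and the decision has relative entropy at most $D(P\|Q)+\log2$ with respect to $Q\otimes q\otimes\mathrm{Unif}\{0,1\}$. Under the latter measure the selected point has law $Q$, so data processing applies. Therefore
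$$I(S;W_T)\le T(T'+1)\log2\le2TT'.$$

It also follows that an outer step increases $\Phi_{\beta_2}$ by at most $\beta_2+\log2$. Inner steps do not increase it, by Lemma 1. Since $\beta_2\ge1$,
$$I(S;W_T)\le\beta_2+T(\beta_2+\log2)\le3T\beta_2.$$
Together with Theorem 2 for $T'=1$, these bounds give $I(S;W_T)\le3J$. Now apply (1). ∎

## C Proof of the lower bound

In this appendix $\beta_2\ge\beta_1\ge\sqrt n$. The constants in $O(\cdot)$ are absolute, and in particular do not depend on the parameter $\epsilon$ below. We use the Paley–Zygmund bound $\mathbb P(n\bar z^2\ge1/2)\ge1/12$ for the mean $\bar z$ of $n$ independent uniform signs.

### C.1 One bit

Let the first layer be trivial. Let $v,z\in\{\pm1\}$ with uniform proposal and uniform data, and let $\ell=(1-vz)/2$. Put $s=e^{-\beta_2|\bar z|}$.

Each inner step maps the probability $p$ of the worse hypothesis to $(p+(1-p)s)/2$. This map is nondecreasing and sends $1/2$ to $(1+s)/4\le1/2$. So $p\le(1+s)/4$ from the first step on, and
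$$\mathsf G\ge\tfrac14\,\mathbb E\left[|\bar z|\big(1-e^{-\sqrt n|\bar z|}\big)\right]\ge c/\sqrt n.$$
This proves the lower bound whenever $\min\{n,J\}$ is below any given absolute constant. From now on we assume it is larger.

### C.2 The tape

Take $\epsilon\in(0,1/4)$, $\gamma\in(0,1]$ and an integer $k\ge1$ with
$$k\le\epsilon n,\qquad k\le\epsilon^4\gamma^2TT'.\tag{8}$$
Define
$$M=4\left\lceil\gamma^{-1}\log(1/\epsilon)\right\rceil,\qquad\lambda=\frac k{\epsilon^3\gamma TT'}\le\epsilon\gamma.$$
Examples are uniform on $\{\pm1\}^k$. Let $\bar z_j$ be their coordinate means, and put $G_j=\sqrt n\,\bar z_j/8$.

One layer, the *carrier*, consists of a position and a tape $x\in\{\pm1\}^k$. It will be the first layer only when $T'=1$. In all cases, therefore, it makes $TT'$ ordinary Metropolis steps at some inverse temperature $\beta\ge\sqrt n$. The positions are arranged as
$$\text{source},\ \text{valve }0,\ \text{gate }1,\ \text{valve }1,\ \dots,\ \text{gate }k,\ \text{valve }k,\ \text{sink}.$$
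Each link is proposed with the same probability from both of its ends, and the remaining probability goes to staying put.

- A valve is a path of at most $M+1$ positions, specified in Section C.3.
- A gate is one position. It is linked to each of the two adjacent valve ends with probability $\lambda$.
- The source has $\lceil kM/\epsilon\rceil$ positions and the sink has $M$. Each is linked to the adjacent valve end, with probability $\lambda$ divided by that number of positions.
- A proposal along the link between valve $j-1$ and gate $j$, in either direction, includes a fresh uniform value of $x_j$. No other proposal changes the tape.

This proposal is symmetric. Let $\mathrm{clip}_B$ denote truncation to $[-B,B]$, for an absolute constant $B$ chosen below. The loss is
$$\ell(w,z)=\ell_0(w)-\begin{cases}\dfrac{\sqrt n}{8\beta}\,x_jz_j&\text{at gate }j,\\[2mm] \dfrac14+\dfrac1{8B}\,\mathrm{clip}_B\big(\langle x,z\rangle/\sqrt k\big)&\text{in the sink},\\[2mm] 0&\text{elsewhere}.\end{cases}$$
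Here $\ell_0\in[3/8,5/8]$ depends only on the position and the other layer. At the gates, the source and the sink, it agrees with its values at the adjacent valve ends. Thus $\ell\in[0,1]$.

We require two properties of the valves. They must hold conditionally on $S$ and on the past, whenever the carrier enters a valve at either end.

**(V1)** The carrier leaves to the left with probability $O(\epsilon)$.

**(V2)** Its expected stay in valve $j$ is at most $t_j$ steps, where the $t_j$ are deterministic and $\sum_jt_j=O(\epsilon TT')$.

**Lemma 5.** *There are absolute constants $B,\epsilon,c,n_0$ such that (8), (V1) and (V2) imply $\mathbb E\,\mathrm{gen}(W_T)\ge c\sqrt{k/n}$ for $n\ge n_0$.*

*Proof.* There are $O(kM)$ positions outside the source, so the carrier starts in the source with probability $1-O(\epsilon)$. Suppose it does, and run the algorithm until the sink is reached, past time $T$ if necessary.

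*The head moves forward.* The carrier leaves a gate in either direction with probability $1/2$, independently of the tape. Record the indices of the successive valves entered, counting the sink as $k+1$. By (V1), for some $\epsilon'=O(\epsilon)$, the index rises with conditional probability at least $(1-\epsilon')/2$ and falls with probability at most $\epsilon'/2$.

For small $\epsilon$, the process $(2\epsilon')^{\text{index}}$ is therefore a supermartingale. So from valve $j$ the probability of ever returning to valve $j-1$ is $O(\epsilon)$. Given $S$, each valve, each gate and the source is entered $O(1)$ times in expectation.

A stay at gate $j$ lasts at most $e^{|G_j|}/\lambda$ steps on average, and $\mathbb Ee^{|G_j|}=O(1)$. A stay in the source lasts $O(kM/(\epsilon\lambda))=O(\epsilon TT')$ steps on average. With (V2), the expected time to reach the sink is $O(\epsilon TT')$.

The probability of leaving the sink within $TT'$ further steps is at most
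$$TT'\frac\lambda Me^{-\beta/8}\le n\epsilon^{-3}e^{-\sqrt n/8}\le\epsilon$$
for $n\ge n_0$. Let $X$ be the tape on first arrival in the sink. By Markov's inequality, with probability $1-O(\epsilon)$ the output $W_T$ is in the sink with tape $X$.

*The tape is correlated with the data.* Each time the carrier enters gate $j$ from the left, the new bit has conditional law proportional to $\min\{1,e^{x_jG_j}\}$. The direction of exit is independent of this bit. Hence the bit $X_j^\circ$ held on first arrival in valve $j$ satisfies $\mathbb E[X_j^\circ\mid S]=\tanh(G_j/2)$.

This bit can change only if the carrier returns to valve $j-1$. So $\mathbb P(X_j\ne X_j^\circ\mid S)=O(\epsilon)$. For small $\epsilon$,
$$\mathbb E[X_j\bar z_j]\ge\mathbb E\big[\bar z_j\tanh(G_j/2)\big]-O(\epsilon)\,\mathbb E|\bar z_j|\ge c_0/\sqrt n,\tag{9}$$
with $c_0>0$ absolute and independent of $B$. If the carrier does not start in the source, define $X$ from an auxiliary run on the same $S$ that does. Then (9) holds unconditionally.

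*The correlation is read out.* In the sink, the generalization error is
$$\Gamma(x)=\frac1{8Bn}\sum_{i=1}^n\mathrm{clip}_B\big(\langle x,Z_i\rangle/\sqrt k\big).$$
Let $Y_i(x)$ be the difference between $\langle x,Z_i\rangle/\sqrt k$ and its clipped value, and put $\eta=c_0/4$. Normalized sums of signs are uniformly subgaussian. We can therefore fix $B$ so that $\mathbb E\cosh Y_i(x)\le1+\eta^2$ for all $k$ and $x$.

By symmetry, $\mathbb Ee^{\vartheta Y_i(x)}\le e^{\eta^2\vartheta^2}$ for $0\le\vartheta\le1$. Take $\epsilon\le\eta^2$ and $\vartheta=\sqrt{k/n}/\eta\le1$. The exponential maximal inequality gives
$$\mathbb E\max_x\frac1n\sum_iY_i(x)\le\frac{k\log2}{n\vartheta}+\eta^2\vartheta\le2\eta\sqrt{k/n}.$$
With (9), this shows that $\mathbb E\,\Gamma(X)\ge\frac{c_0}{16B}\sqrt{k/n}$.

Finally, as $w$ varies, $\mathrm{gen}(w)$ ranges over at most $2^k+2k+1$ random variables. Each is a centered mean of $n$ independent bounded terms, so $\mathbb E\max_w\mathrm{gen}(w)^2=O(k/n)$. Since $\mathrm{gen}(W_T)=\Gamma(X)$ with probability $1-O(\epsilon)$, the Cauchy–Schwarz inequality gives
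$$\mathbb E\,\mathrm{gen}(W_T)\ge\left(\frac{c_0}{16B}-O(\sqrt\epsilon)\right)\sqrt{k/n}.$$
Choosing $\epsilon$ small completes the proof. ∎

### C.3 Three valves

The first two valves are covered by the following criterion.

**Lemma 6.** *Suppose that inside a valve the position is a birth–death chain on $\{0,\dots,M\}$. Suppose also that its forward transition probabilities are bounded below by an absolute constant, and that it has reversible weights $\pi_i$ within an absolute factor of $e^{\gamma i}$. Then the valve satisfies (V1), and the expected stay is $O(1/(\lambda\gamma))=O(\epsilon^3TT'/k)$.*

*Proof.* The tape is constant during the stay. The exit probability per step is at most $\lambda$ at position $0$ and at least $\lambda/2$ at position $M$. Close the left exit, and let $C_i$ be $\pi_i$ times the probability of moving right from $i$.

We use the standard birth–death formulas [22, Chapters 2 and 9]. The expected number of steps spent at $0$ is at most
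$$\pi_0\sum_{i=0}^M\frac1{C_i}=O\left(\frac1\gamma+\frac{e^{-\gamma M}}\lambda\right).$$
Multiplying by $\lambda$ gives (V1). The expected stay is at most
$$\sum_{i=0}^M\frac{\pi_0+\dots+\pi_i}{C_i}=O\left(\frac M\gamma+\frac1{\lambda\gamma}\right),$$
and $M=O(1/\lambda)$. ∎

**The slope.** The carrier is the second layer and $\gamma=1$. The valve has positions $0,\dots,M$, with links of probability $1/4$. The level $\ell_0$ does not depend on $u$ and drops by $1/\beta_2$ along each link. Then $\pi_i=e^i$, and Lemma 6 applies.

**The heat engine.** Let $T'=1$ and $m<1$. The carrier is the first layer, and the second layer is a bit $v\in\{0,1\}$. The valve has positions $0,\dots,M$, with links of probability $1/4$. Set $\ell_0=\frac12+E_i(v)/\beta_1$, where $(E_i(0),E_i(1))$ runs periodically through
$$(1,0),\quad(2,1),\quad(0,1),\quad(1,2).$$
The two ends have the same profile because $4$ divides $M$. For large $n$ we have $\ell_0\in[3/8,5/8]$.

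At every position the two values of $v$ differ in loss by $1/\beta_1$. Put $\omega(m)=1/(1+e^{1/m})$, and let $q_2$ propose a flip with probability $1-\omega$. After one inner step, $v$ has its higher-loss value with probability $\omega$, regardless of its previous value. This is an exact conditional Gibbs sample, so the carrier is a Markov chain by itself.

A move to the right from an even position is accepted with probability $e^{-1}$, and its reverse with probability $1$. A move to the right from an odd position is accepted with probability $1$, and its reverse with probability $(1-\omega)e^{-2}+\omega$. Therefore $\pi_{i+2}=e^{2\gamma}\pi_i$, where
$$e^{-2\gamma}=(1-\omega)e^{-1}+\omega e=1-(e-e^{-1})\big(\omega(1)-\omega(m)\big).$$
The function $\omega$ is strictly increasing, with positive derivative at $1$. So $c(1-m)\le\gamma\le1/2$ for an absolute $c>0$, and Lemma 6 applies with this $\gamma$.

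**The elevator.** Let $T'\ge2$ and $\gamma=1$. The carrier is the second layer, and the first layer is a bit $u\in\{0,1\}$ with uniform proposal. Let $r\ge1$ be an integer with $\lambda T'\le r$.

The valve has four positions $p_0,p_1,p_2,p_3$. The link $p_0p_1$ has probability $\lambda/(4\epsilon)\le1/4$, and the other two have probability $1/(4T')$. The level of $p_1$ is $\log(r/\epsilon^2)/\beta_2$ below that of $p_0$, and $p_3$ has level $5/8$. The position $p_2$ is level with $p_1$ when $u=0$ and with $p_3$ when $u=1$. Nowhere else does the loss depend on $u$.

We claim that, from the start of any iteration, the carrier leaves $\{p_1,p_2,p_3\}$ within six iterations with probability at least $c\min\{1,\lambda T'\}$. Consider the process in which proposals to leave this set are drawn but ignored. It agrees with the true process until the first exit.

In one iteration of this process, no internal move is proposed with probability at least $1/2$. With probability at least
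$$\lfloor T'/2\rfloor\cdot\frac1{4T'}\cdot\frac12\ge\frac1{24},$$
exactly one is proposed, along a prescribed link and at a step later than $\lceil T'/2\rceil$. Each outer step ends with $u=0$ with probability at least $1/2$, because setting $u=0$ never raises the loss. The following sequence therefore has probability bounded below by an absolute constant.

1. The first iteration ends with $u=0$.
2. The next two iterations keep $u=0$ and bring the carrier to $p_1$. Neither move is uphill.
3. In the fourth, the carrier moves to $p_2$ late in the inner loop, and then $u=1$ is proposed and accepted. At least half of the inner samples are at $p_1$, so $A\ge1/2$ and $A^m\ge1/2$.
4. In the fifth, the carrier moves to $p_3$, which is now level with $p_2$.
5. In the sixth, no internal move is proposed.

During the sixth iteration, each step proposes an acceptable exit to the right with probability at least $\lambda/2$. This proves the claim. A stay in $\{p_1,p_2,p_3\}$ thus lasts $O(T'+1/\lambda)$ steps on average.

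A step from $p_1$ to $p_0$ has probability $\epsilon\lambda/(4r)$. So such a stay ends at $p_0$ with probability $O(\epsilon(\lambda T'+1)/r)=O(\epsilon)$. From $p_0$, the carrier moves after at most $4\epsilon/\lambda$ steps on average, and goes left with probability at most $4\epsilon$. Hence the elevator satisfies (V1), with expected stay $O(T'+1/\lambda)$.

### C.4 Assembling the valves

Fix $\epsilon$ as in Lemma 5. We take $k=\lfloor c_1\min\{n,J\}\rfloor$ for a sufficiently small absolute constant $c_1$. By Section C.1, we may assume that $k\ge1$ and that $n$ is large.

Suppose first that $T'=1$. Since $\min\{1,a_1/a_2\}\le2(1-m)$,
$$J\le\min\{T,\beta_2\}+4(1-m)^2T.$$

If the first term is at least $J/2$, use only slopes, starting at level $5/8$, with a trivial first layer. For small $c_1$, condition (8) holds and the total drop $(k+1)M/\beta_2$ is at most $1/4$.

Otherwise use only heat engines. Then $\gamma^2T$ is at least a constant times $J$, so (8) again holds for small $c_1$. In both cases Lemma 6 gives (V1) and (V2).

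Now suppose that $T'\ge2$. Let $r=\lceil c_2\min\{T',\beta_2\}\rceil\le T'$, with $c_2$ so small that, for large $n$,
$$\frac{rM+\log(r/\epsilon^2)}{\beta_2}\le\frac14.$$
Start at level $5/8$. Make every $r$-th valve an elevator and the others slopes. Each elevator restores the level to $5/8$, so $\ell_0$ stays in $[3/8,5/8]$.

For $c_1\le\epsilon^4c_2$ we have $k\le\epsilon^4Tr$. This gives (8) and $\lambda T'\le r$. There are at most $(k+1)/r$ elevators, so
$$\sum_jt_j=O\left(\frac k\lambda+\frac{kT'}r\right)=O(\epsilon TT'),$$
and (V1) and (V2) hold.

In every case Lemma 5 gives $\mathsf G\ge c\sqrt{k/n}$, which is the lower bound of Theorem 3. ∎
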